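# Sharp reverse isoperimetric inequalities for intrinsic entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic entropy $h_X(\theta)$ of a real log-concave random variable $X$ is the growth exponent of the $\lfloor n\theta\rfloor$-th intrinsic volumes of its typical sets. We ask how large it can be when the entropy of $X$ is given. We show that the one-sided exponential distribution is the only maximizer for every $\theta\in(0,1)$, and that it remains extremal when any two orders are compared. Among symmetric log-concave distributions the answer depends on the order: the maximizer is Laplace below a threshold $\theta_*\approx0.116$ and uniform above it. For intrinsic volumes of order proportional to the dimension, we deduce asymptotically sharp reverse isoperimetric inequalities for all convex bodies with the symmetries of the regular simplex or of the cube.

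## 1 Introduction

Many inequalities of convex geometry have counterparts in which a log-concave random variable replaces the convex body and entropy replaces volume. Alexandrov's inequalities [14] are an example. They say that for $i<j$, balls minimize the ratio $V_i^{1/i}/V_j^{1/j}$ of intrinsic volumes. Much less is known in the reverse direction, where the body must first be placed in a good position.

**Theorem 1.1** (Ball [1]). *Every convex body in $\mathbb R^n$ has a volume-preserving affine image whose surface area is at most that of the regular simplex of equal volume. For centrally symmetric bodies, the simplex may be replaced by the cube.*

**Theorem 1.2** (Paouris and Pathak [12]). *There is a constant $C$ such that every convex body in $\mathbb R^n$ has a volume-preserving affine image $K$ with $V_j(K)\le C^jV_j(\Delta)$ for all $j$, where $\Delta$ is the regular simplex of equal volume.*

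As noted in [12], the extremal body has not been identified for $1\le j\le n-2$. For $j$ proportional to $n$, the factor $C^j$ leaves even the growth exponent undetermined.

Jog and Anantharam [6] turned this exponent into a functional of a distribution.

**Definition 1.1.** Let $X$ be a real random variable with density $e^{-\Phi}$, where $\Phi$ is convex and lower semicontinuous. Put $\mathcal T_n^\epsilon:=\{x\in\mathbb R^n:\sum_i\Phi(x_i)\le n(h(X)+\epsilon)\}$. The *intrinsic entropies* of $X$ are
$$h_X(\theta):=\lim_{\epsilon\downarrow0}\lim_{n\to\infty}\frac1n\log V_{\lfloor n\theta\rfloor}(\mathcal T_n^\epsilon),\qquad \theta\in[0,1].$$

They proved that $h_X$ exists, is continuous, and satisfies $h_X(1)=h(X)$. It is convenient to write $\rho_X(\theta):=e^{h_X(\theta)/\theta}$ for $\theta\in(0,1]$, since $\rho_{aX+b}=|a|\rho_X$. By Alexandrov's inequalities, Gaussians minimize $h_X(\theta)$ for given entropy. Our question is: *which distributions maximize it?*

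Let $G$ be a standard Gaussian with density $\varphi$. Put $\psi_0(u):=\mathbb P(G>u)$ and $\psi_i(u):=\mathbb E(G-u)_+^i$ for $i=1,2$. Let $\mathsf{Exp}$, $\mathsf{Lap}$ and $\mathsf{Uni}$ be exponential, Laplace and uniform variables, each scaled to have entropy $0$.

**Example 1.** The function $h_{\mathsf{Uni}}$ is the binary entropy $H$. The functions $h_{\mathsf{Exp}}$ and $h_{\mathsf{Lap}}$ are the cases $k=1$ and $k=2$ of
$$\inf_{u>0}\Big\{\theta\log\frac{\sqrt{2\pi}\,u}{k\theta}+\log\Big(1+\frac{k\psi_1(u)}u\Big)\Big\},\tag{1}$$
as we show in Section 2. At $\theta=1/2$ and entropy $0$, the Gaussian, Laplace, uniform and exponential values are about $0.520$, $0.608$, $0.693$ and $0.793$.

We call $X$ exponential, Laplace or uniform if it is an affine image of the corresponding variable.

**Theorem 1.3** (Main theorem).

**(A)** *If $X$ is log-concave and not exponential, then $\rho_X/\rho_{\mathsf{Exp}}$ is strictly increasing on $(0,1]$. In particular, every log-concave $X$ satisfies*
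$$h_X(\theta)\le\theta h(X)+h_{\mathsf{Exp}}(\theta),\qquad0<\theta<1,$$
*with equality only if $X$ is exponential.*

**(B)** *There are constants $0<\theta_*<\theta_c<1$ such that the following hold for every symmetric log-concave $X$.*

1. *The ratio $\rho_X/\rho_{\mathsf{Lap}}$ is nondecreasing on $(0,\theta_c]$, and $\rho_X/\rho_{\mathsf{Uni}}$ is nondecreasing on $[\theta_c,1]$.*
2. *For $0<\theta<1$,*
$$h_X(\theta)\le\theta h(X)+\max\{h_{\mathsf{Lap}}(\theta),h_{\mathsf{Uni}}(\theta)\},$$
*with equality only if $X$ is Laplace or uniform. The first term of the maximum is the larger for $\theta<\theta_*$, and the second for $\theta>\theta_*$.*

**(C)** *Let $K_n\subset\mathbb R^n$ be convex bodies. Let $i_n,j_n\le n$ satisfy $i_n/n\to\theta_1$ and $j_n/n\to\theta_2$, where $0<\theta_1<\theta_2\le1$. Put*
$$\mathcal R:=\limsup_{n\to\infty}\frac{V_{i_n}(K_n)^{1/i_n}}{V_{j_n}(K_n)^{1/j_n}}.$$

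1. *If each $K_n$ has the symmetries of a regular simplex, then $\mathcal R\le\rho_{\mathsf{Exp}}(\theta_1)/\rho_{\mathsf{Exp}}(\theta_2)$. Regular simplices attain this bound.*
2. *If each $K_n$ has the symmetries of a cube, and either $\theta_2=1$ or $\theta_c\notin(\theta_1,\theta_2)$, then $\mathcal R\le\max_{Y\in\{\mathsf{Lap},\mathsf{Uni}\}}\rho_Y(\theta_1)/\rho_Y(\theta_2)$. Crosspolytopes or cubes attain this bound.*

The constants solve explicit equations, and numerically $\theta_*\approx0.116$ and $\theta_c\approx0.573$. The proofs do not use these values.

For bodies with the symmetries of the simplex and $j$ proportional to $n$, part C replaces the constant $C$ of Theorem 1.2 by $1+o(1)$. It also allows any higher intrinsic volume of larger proportional order in place of the volume. For bodies with the symmetries of the cube, the cube stays asymptotically extremal from Ball's order $n-1$ down to order $\theta_*n$, where the crosspolytope takes over.

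Two lines of earlier work are close to ours.

1. **Formulas for the exponent.** Kabluchko, Marynych and Prochno [7] computed it for $\ell_p$-balls, and Sadok [13] for smooth Orlicz balls. Exact formulas for crosspolytopes are due to Betke and Henk [2]. Our Lemma 2.1 is a variant of Sadok's formula that allows several nonsmooth constraints. The new part of this paper is the solution of the extremal problem.
2. **Extremal log-concave distributions.** At fixed variance, the exponential minimizes entropy [11]. In the symmetric case, the minimizer of Rényi entropy switches from uniform to Laplace as the order grows [3, 8]. Reduction to truncated exponentials is a familiar strategy for such problems, going back to the extreme point method of Fradelizi and Guédon [4]. Here the constraint is nonlinear, and the reduction works only after a change of unknown.

Section 2 expresses $\rho_X$ through a one-dimensional functional $N_\theta$. Sections 3, 4 and 5 prove parts A, B and C, and Section 6 lists what remains open. Three technical lemmas are proved in the appendices.

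## 2 A variational formula

Put $c:=(2\pi)^{-1/2}$. The Wills functional of a nonempty set $K\subset\mathbb R^n$ is
$$\mathcal W(K):=c^n\int_{\mathbb R^n}e^{-\operatorname{dist}(y,K)^2/2}\,dy.$$
It is monotone, translation invariant, and subadditive under unions. For compact convex $K$, it equals $\sum_jc^jV_j(K)$ [5].

**Definition 2.1.** A *potential* is a lower semicontinuous convex function $\Phi:\mathbb R\to(-\infty,\infty]$ with $0<\int e^{-\Phi}<\infty$. For $a>0$ and $\theta\in(0,1]$, put
$$Z(a,\Phi):=c\int_{\mathbb R}e^{-\min_x[\Phi(x)+(y-ax)^2/2]}\,dy,\qquad N_\theta(\Phi):=\inf_{a>0}\frac{Z(a,\theta\Phi)^{1/\theta}}{ca}.$$

Adding a constant $s$ to $\Phi$ multiplies $N_\theta$ by $e^{-s}$. Replacing $\Phi(x)$ by $\Phi(\lambda x+b)$ divides it by $|\lambda|$.

**Lemma 2.1** (Proof in Appendix A.1). *Let $\phi_1,\dots,\phi_r$ be lower semicontinuous convex functions whose sum is a potential, and which are all negative at some point $x_0$. Let $T_n:=\{x\in\mathbb R^n:\sum_i\phi_l(x_i)\le0\text{ for all }l\}$. Then*
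$$\Lambda(t):=\lim_{n\to\infty}\frac1n\log\mathcal W(e^tT_n/c)=\inf_\Psi\log Z(e^t/c,\Psi),$$
*where $\Psi$ ranges over the potentials $\sum_l\lambda_l\phi_l$ with all $\lambda_l>0$. Consequently,*
$$\inf_t\,[\Lambda(t)-\theta t]=\theta\log\inf_\Psi N_\theta(\Psi),\qquad\theta\in(0,1].\tag{2}$$

It is shown in [6] that $h_X(\theta)$ is the limit as $\epsilon\downarrow0$ of the left side of (2) for $T_n=\mathcal T_n^\epsilon$. Taking $\phi_1=\Phi-h(X)-\epsilon$ gives
$$\rho_X(\theta)=\inf_{\lambda>0}N_\theta\big(\lambda(\Phi-h(X))\big).\tag{3}$$

We now make $Z$ explicit. Normalize a potential so that $\min\Phi=\Phi(0)=0$, and write $\{\Phi\le s\}=[-b_-(s),b_+(s)]$. The functions $b_\pm$ are concave and nondecreasing. Put
$$\beta_\pm:=b_\pm',\qquad\ell:=b_+(0)+b_-(0),\qquad g(w):=\mathbb E(wG-1)_+=w\psi_1(1/w).$$
The function $g$ is convex, with $g(0)=0$ and $g'(w)=\varphi(1/w)\le c$. We use throughout that
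$$\psi_1=\varphi-u\psi_0,\qquad\psi_2=\psi_0-u\psi_1,\qquad\psi_1'=-\psi_0,\qquad\psi_2'=-2\psi_1.$$

**Lemma 2.2** (Proof in Appendix A.2). *For a normalized potential and $a,\theta>0$,*
$$\begin{aligned}Z(a,\theta\Phi)&=1+\int_{\{\Phi<\infty\}}e^{-\theta\Phi}\,\mathbb E\big(aG-\theta|\Phi'|\big)_+\,dx\\&=1+ca\ell+\sum_\pm\int_0^\infty\theta e^{-\theta s}g\big(a\beta_\pm(s)/\theta\big)\,ds.\end{aligned}\tag{4}$$

With $I_\theta:=\int e^{-\theta\Phi}$, the definition of $Z$ and (4) give
$$\max\{1,caI_\theta\}\le Z(a,\theta\Phi)\le1+caI_\theta,\qquad\text{so}\qquad I_\theta\le N_\theta(\Phi)\le e^{H(\theta)/\theta}I_\theta.\tag{5}$$
Hence $N_1(\Phi)=\int e^{-\Phi}$, and $N_\theta$ is continuous at $\theta=1$. For $\theta<1$, the infimum over $a$ is attained, and the minimizers stay in a compact subset of $(0,\infty)$, locally uniformly in $\theta$.

For $Y=\mathsf{Exp},\mathsf{Lap},\mathsf{Uni}$, multiplying the normalized potential $\Phi_Y$ by $\lambda$ only dilates it or leaves it unchanged. So (3) gives
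$$\rho_Y(\theta)=N_\theta(\Phi_Y)/N_1(\Phi_Y).\tag{6}$$
Together with (4), this proves (1).

**Remark 2.1.** If $\Phi$ is finite on a bounded interval $I$ only, then $Z(a,\lambda\Phi)\uparrow1+ca|I|$ as $\lambda\downarrow0$, by (4). The convergence is locally uniform in $a$ by Dini's theorem. Therefore $N_\theta(\lambda\Phi)\to N_\theta(\iota_I)$, where $\iota_I$ is $0$ on the closure of $I$ and $+\infty$ elsewhere.

## 3 Proof of the main theorem: Part A

The plan is to bound the derivative of $\log N_\theta(\Phi)$ at each $\theta$ separately. We treat general and even potentials together, since the even case is needed in Section 4.

Fix a normalized potential $\Phi$, a number $\theta\in(0,1)$, and a minimizer $a$ for $N_\theta(\Phi)$. Let $S$ be a standard exponential variable, and put
$$w_\pm(s):=\frac a\theta\beta_\pm(s/\theta),\qquad\gamma:=g(w_+)+g(w_-),\qquad\alpha:=ca\ell.$$
The function $\gamma$ is nonincreasing. Put
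$$Z:=Z(a,\theta\Phi)=1+\alpha+\mathbb E\gamma(S),\qquad M:=1+\mathbb E[S\gamma(S)],\qquad F:=Ze^{M/Z-1}.$$

Define $Q:[0,\infty)\to[0,\frac12)$ by $Q(0):=0$ and $Q(\psi_1(u)/u):=\psi_0(u)$. Then $wg'(w)=g(w)+Q(g(w))$ and $Q'(\psi_1(u)/u)=u^2$. In particular, $Q$ is increasing and strictly concave.

**Lemma 3.1.** *The function $\log N_\theta(\Phi)$ is locally Lipschitz on $(0,1)$. Wherever it is differentiable,*
$$\frac d{d\theta}\log N_\theta(\Phi)=-\frac{\theta+\log F}{\theta^2}.\tag{7}$$
*Moreover, for every $\theta\in(0,1)$,*
$$(1-\theta)\big(\alpha+\mathbb E\gamma(S)\big)+\sum_\pm\mathbb E\,Q\big(g(w_\pm(S))\big)=\theta.\tag{8}$$

*Proof.* Since $0\le g'\le c$, the right side of (4) is continuously differentiable in $(a,\theta)$. With $w_\pm=w_\pm(S)$,
$$a\,\partial_aZ=\alpha+\sum_\pm\mathbb E[w_\pm g'(w_\pm)],\qquad\theta\,\partial_\theta Z=\mathbb E[(1-S)\gamma(S)]-\sum_\pm\mathbb E[w_\pm g'(w_\pm)].$$
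At a minimizer, $a\,\partial_aZ=\theta Z$, which is (8). It follows that $\theta\,\partial_\theta Z=Z-M-\theta Z$. The minimizers stay in a compact set locally in $\theta$, so $\log N_\theta$ is locally Lipschitz. Where it has a derivative, that derivative equals the partial derivative of $\theta^{-1}\log Z$ at a minimizer. This gives (7). ∎

We must therefore maximize $F$ subject to (8). Take $k=1$ for a general potential and $k=2$ for an even one. Define
$$R(\gamma):=(1-\theta)\gamma+kQ(\gamma/k).$$
Then (8) implies
$$(1-\theta)\alpha+\mathbb E\,R(\gamma(S))\le\theta.\tag{9}$$
For $k=2$ this is an equality, and for $k=1$ it follows from the subadditivity of $Q$.

The candidates are the step functions that saturate (9). For $p\in(0,1]$, put
$$s_p:=-\log(1-p),\qquad m(p):=\mathbb E[S\mid S<s_p]=\sum_{i\ge1}\frac{p^i}{i(i+1)},\qquad x_p:=pR^{-1}(\theta/p).$$
These extend continuously to $p=0$, with $m(0)=0$ and $x_0=\theta/(1-\theta)$. Put
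$$Z_p:=1+x_p,\qquad M_p:=1+m(p)x_p,\qquad F_p:=Z_pe^{M_p/Z_p-1}.$$
By (8), the uniform potential has $F=F_0=e^{-\theta}/(1-\theta)$. The exponential potential (for $k=1$) and the Laplace potential (for $k=2$) have $\alpha=0$ and constant $\gamma$, so they have $F=F_1=1+x_1$.

**Lemma 3.2.** *There is a measure $\pi$ on $[0,1]$ of total mass $|\pi|\le1$ such that*
$$F\le\int F_p\,\pi(dp)+1-|\pi|.$$
*If $\pi$ is the unit mass at $1$, then $\alpha=0$, $\gamma$ is constant, and (9) is an equality.*

*Proof.* We take $R(\gamma)$ as the unknown, since (9) is linear in it. As it is nonnegative and nonincreasing, there is a measure $\pi$ on $(0,1]$ with
$$R(\gamma(s))=\int_{(0,1]}\frac\theta p\,\mathbf 1\{s<s_p\}\,\pi(dp)\quad\text{for almost every }s.$$
Add an atom of mass $(1-\theta)\alpha/\theta$ at $0$. Then (9) says exactly that $|\pi|\le1$, and the last assertion is clear.

The function $R^{-1}$ is convex and vanishes at $0$. Jensen's inequality gives
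$$\gamma(s)\le\int_{(0,1]}\frac{x_p}p\,\mathbf 1\{s<s_p\}\,\pi(dp).$$
Hence $Z\le\int Z_p\,d\pi+1-|\pi|$ and $M\le\int M_p\,d\pi+1-|\pi|$.

Put $\delta:=1-M/Z$. Since $\gamma$ is nonincreasing, $\mathbb E[S\gamma(S)]\le\mathbb E\gamma(S)$, so $\delta\ge0$. We have $F=e^{-\delta}(M+\delta Z)$. On the other hand, $e^y\ge1+y$ gives $e^{-\delta}(M_p+\delta Z_p)\le F_p$ and $e^{-\delta}(1+\delta)\le1$. Combining these bounds proves the lemma. ∎

The next lemma is where properties of the Gaussian distribution enter.

**Lemma 3.3.** *For $k=1$, the function $p\mapsto F_p$ is strictly increasing on $[0,1]$. For $k=2$, we have $F_p\le\max\{F_0,F_1\}$.*

*Proof.* Write $x=x_p=kp\,\psi_1(u)/u$. Then $u$ increases with $p$, and $u\to0$ as $p\to0$. The equation defining $x$ is
$$(1-\theta)x+kp\,Q\big(x/(kp)\big)=\theta.$$
Differentiating it, and also rearranging it, we obtain
$$x'=-\frac{k\psi_2}{1-\theta+u^2},\qquad(1-\theta+u^2)(1+x)=1+u^2-kp\psi_2.$$
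Therefore
$$\frac d{dp}\log F_p=\frac{m'x}{1+x}+\frac{(x+m)x'}{(1+x)^2}=\frac1{1+x}\Big[m'x-\frac{k\psi_2(x+m)}{1+u^2-kp\psi_2}\Big].$$
This has the sign of
$$D:=\frac{1+u^2}{\psi_2(u)}-\omega(p)\frac u{\psi_1(u)}-k\Big(p+\frac1{m'(p)}\Big),\qquad\omega(p):=\frac{m(p)}{p\,m'(p)}.$$

We claim that $D$ is nondecreasing in $u$ and strictly increasing in $p$, when the two are regarded as independent variables.

*Dependence on $p$.* We have $m'=\sum_{i\ge0}p^i/(i+2)$. So $\omega(p)$ is the mean of $1/(i+1)$ under weights proportional to $p^i/(i+2)$. It is therefore nonincreasing and at most $1$. The coefficient of $p^i$ in $(m')^2$ is at most $(i+1)/(2i+4)$, while that in $m''$ is $(i+1)/(i+3)$. Thus $m''>(m')^2$, and $p+1/m'$ is strictly decreasing.

*Dependence on $u$.* Put $q_i(u):=\psi_i(-u)/\psi_i(u)$. Since $1+u^2=\psi_2(u)+\psi_2(-u)$ and $u=\psi_1(-u)-\psi_1(u)$, the first two terms of $D$ equal
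$$1+\omega+q_1\,(q_2/q_1-\omega).$$
The function $q_1$ is increasing. The function $\psi_2$ is log-concave, being a convolution of log-concave functions. So $\psi_1/\psi_2=-\frac12(\log\psi_2)'$ is nondecreasing on $\mathbb R$. It follows that $q_2/q_1$ is nondecreasing and at least $1$ for $u\ge0$. This proves the claim.

Along the curve $p\mapsto(p,u)$, the quantity $D$ therefore increases strictly from its limit $2-2k$ at $p=0$. For $k=1$ it is positive. For $k=2$ it can change sign only from negative to positive. ∎

**Proposition 3.1.** *If $e^{-\Phi}$ is not proportional to an exponential density, then $N_\theta(\Phi)/\rho_{\mathsf{Exp}}(\theta)$ is strictly increasing on $(0,1]$. Otherwise it is constant.*

*Proof.* Take $k=1$. Since $F_1>1$, Lemmas 3.2 and 3.3 give $F\le F_1$.

Equality forces $\pi$ to be the unit mass at $1$. Then $\ell=0$, the function $\gamma$ is constant, and (9) is an equality. By strict concavity of $Q$, the last condition gives $\beta_+\beta_-=0$ almost everywhere. As $\beta_\pm$ are nonincreasing, one of them vanishes identically and the other is constant. So $\Phi$ is exponential.

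Now integrate (7), using (6) and continuity at $\theta=1$. ∎

*Proof of part A.* We first show that the infimum in (3) is attained, provided that $\iota_I$ is added to the family when the support $I$ of $X$ is bounded. This is trivial for uniform $X$. Otherwise, $N_\theta(\lambda(\Phi-h(X)))$ is continuous in $\lambda$, and by (5) it is at least $\int e^{-\lambda(\Phi-h(X))}$. This integral diverges as $\lambda\to\infty$, and also as $\lambda\to0$ if $I$ is unbounded. Remark 2.1 covers the remaining case, and shows that adding $\iota_I$ does not change the infimum.

Let $\theta_1<\theta_2$, and let $\Psi$ attain the infimum at $\theta_2$. If $X$ is not exponential, neither is $\Psi$. Hence
$$\frac{\rho_X(\theta_1)}{\rho_{\mathsf{Exp}}(\theta_1)}\le\frac{N_{\theta_1}(\Psi)}{\rho_{\mathsf{Exp}}(\theta_1)}<\frac{N_{\theta_2}(\Psi)}{\rho_{\mathsf{Exp}}(\theta_2)}=\frac{\rho_X(\theta_2)}{\rho_{\mathsf{Exp}}(\theta_2)}.\qquad∎$$

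## 4 Proof of the main theorem: Part B

In this section $k=2$. We begin by locating the two thresholds.

**Lemma 4.1.** *There is $\theta_c\in(0,1)$ such that $F_1>F_0$ for $\theta<\theta_c$ and $F_1<F_0$ for $\theta>\theta_c$. There is $\theta_*\in(0,\theta_c)$ such that $\rho_{\mathsf{Lap}}>\rho_{\mathsf{Uni}}$ on $(0,\theta_*)$ and $\rho_{\mathsf{Lap}}<\rho_{\mathsf{Uni}}$ on $(\theta_*,1)$.*

*Proof.* Put $P(u):=1-2\psi_0(u)$ and $A(u):=uP+2\varphi$, so that $P'=2\varphi$ and $A'=P$. At $p=1$, the equation for $u$ reads $\theta=2\varphi(u)/A(u)$. This decreases from $1$ to $0$ as $u$ runs over $(0,\infty)$. Also $F_1=P/(1-\theta)$, so $\log(F_1/F_0)=\theta+\log P$. We compute
$$\frac d{du}(\theta+\log P)=\frac{2\varphi\,(2\varphi A-P^2)}{PA^2},\qquad(2\varphi A-P^2)'=-2\varphi\,(uA+P)<0.$$
The function $2\varphi A-P^2$ goes from $4c^2$ to $-1$. So $\theta+\log P$ rises from $-\infty$ to a maximum and then decreases to $0$. Its unique zero defines $\theta_c$.

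By (6) and (7), the ratio $\rho_{\mathsf{Lap}}/\rho_{\mathsf{Uni}}$ decreases strictly on $(0,\theta_c)$, and then increases strictly to the value $1$ at $\theta=1$. By (1), $\rho_{\mathsf{Lap}}(\theta)\ge u/(2c\theta)$, while $\rho_{\mathsf{Uni}}(\theta)\le e/\theta$. So the ratio tends to infinity as $\theta\to0$, and it crosses $1$ exactly once in $(0,1)$. ∎

Lemmas 3.1–3.3 and 4.1 now give the following.

**Proposition 4.1.** *For an even potential $\Phi$, the ratio $N_\theta(\Phi)/\rho_{\mathsf{Lap}}(\theta)$ is nondecreasing on $(0,\theta_c]$, and $N_\theta(\Phi)/\rho_{\mathsf{Uni}}(\theta)$ is nondecreasing on $[\theta_c,1]$.*

Integrating the derivative bound across $\theta_c$ would not be sharp, because the extremizer changes there. To compare with $\theta=1$, we use instead the convexity of $N_\theta$ in $b_\pm$.

Fix $\theta\in(0,1)$. For $\tau\in(0,\infty]$, let $\Phi_\tau(x)$ equal $|x|$ for $|x|\le\tau$ and $+\infty$ otherwise. Let $\Phi_0:=\iota_{[-1,1]}$, and put $\kappa(\tau):=N_\theta(\Phi_\tau)/N_1(\Phi_\tau)$. By (4), (6) and Remark 2.1, $\kappa$ is continuous on $[0,\infty]$, with $\kappa(0)=\rho_{\mathsf{Uni}}(\theta)$ and $\kappa(\infty)=\rho_{\mathsf{Lap}}(\theta)$.

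**Lemma 4.2.** *For $0<\tau<\infty$, we have $\kappa(\tau)<\max\{\kappa(0),\kappa(\infty)\}$.*

*Proof.* Put $p:=1-e^{-\theta\tau}$. By (4), with $u=\theta/a$,
$$\log\kappa(\tau)=\min_{u>0}\Big[\frac1\theta\log\Big(1+\frac{2p\psi_1(u)}u\Big)+\log u\Big]-\log(1-e^{-\tau})+\text{const}.$$
The function
$$\sigma(u):=\frac{\psi_1(u)}{\varphi(u)}=\int_0^\infty ye^{-uy-y^2/2}\,dy$$
is log-convex and decreases from $1$ to $0$. The minimizer $u$ solves
$$J(u):=\frac u{\varphi(u)(1-\theta\sigma(u))}=\frac{2p}\theta.$$
Here $J$ is strictly increasing, because $1/J=(1-\theta)\varphi/u+\theta\psi_0$. Differentiating at the minimizer gives
$$(\log\kappa)'(\tau)=\frac{\theta\sigma(u)}{e^{\theta\tau}-1}-\frac1{e^\tau-1}.$$

Define $v=v(\tau)$ by
$$-\log\sigma(v)=\log\frac{\theta(e^\tau-1)}{e^{\theta\tau}-1}.$$
The right side vanishes at $0$ and is increasing. It is convex, since its second derivative is
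$$\frac{\theta^2}{4\sinh^2(\theta\tau/2)}-\frac1{4\sinh^2(\tau/2)}\ge0.$$
The left side is concave and increasing in $v$. So $v$ is convex and increasing with $v(0)=0$, and $v/(\tau\varphi(v))$ is increasing in $\tau$.

The sign of $\kappa'$ is that of $v-u$, hence that of $J(v)-2p/\theta$. Now
$$p\,(1-\theta\sigma(v))=\frac{(1-e^{-\theta\tau})(1-e^{-(1-\theta)\tau})}{1-e^{-\tau}}=\frac2{\coth\frac{\theta\tau}2+\coth\frac{(1-\theta)\tau}2}.$$
So $\kappa'$ has the sign of
$$\frac v{\tau\varphi(v)}\Big(\tau\coth\frac{\theta\tau}2+\tau\coth\frac{(1-\theta)\tau}2\Big)-\frac4\theta.$$
This is strictly increasing in $\tau$, which proves the lemma. ∎

**Proposition 4.2.** *For an even potential $\Phi$ and $\theta\in(0,1)$,*
$$N_\theta(\Phi)\le\max\{\rho_{\mathsf{Lap}}(\theta),\rho_{\mathsf{Uni}}(\theta)\}\,N_1(\Phi).$$
*Equality holds only for Laplace or uniform potentials.*

*Proof.* Normalize $\Phi$, and dilate it so that $N_1(\Phi)=2\int_0^\infty e^{-s}b(s)\,ds=1$, where $b:=b_+=b_-$. Put
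$$b_\tau(s):=\frac{\min\{s,\tau\}}{2(1-e^{-\tau})},\qquad b_0:=\frac12.$$
These correspond to the dilates of $\Phi_\tau$ with $N_1=1$. Since $b$ is concave and nondecreasing, $b=\int b_\tau\,\pi(d\tau)$ for a probability measure $\pi$ on $[0,\infty]$.

Let $a_\tau$ be the minimizing value of $a$ for $b_\tau$, and let $Z^{(\tau)}$ be the corresponding value of $Z$. Since $1/(ca_\tau)\le\kappa(\tau)$, we may define $a>0$ by $1/a=\int a_\tau^{-1}\,d\pi$. Then $\mu:=(a/a_\tau)\pi$ is a probability measure, and $ab=\int a_\tau b_\tau\,d\mu$. By (4), $Z$ is a convex function of the product $ab$. Hence
$$N_\theta(\Phi)\le\frac1{ca}\Big(\int Z^{(\tau)}d\mu\Big)^{1/\theta}\le\frac1{ca}\int\big(Z^{(\tau)}\big)^{1/\theta}d\mu=\int\kappa\,d\pi.$$

Lemma 4.2 gives the inequality. Equality requires that $\pi$ be supported on $\{0,\infty\}$ and that $Z^{(\tau)}$ be constant on its support. But $Z^{(0)}=1/(1-\theta)$ and $Z^{(\infty)}=P/(1-\theta)$ with $P<1$. So $\pi$ is a point mass. ∎

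*Proof of part B.* An infimum of nondecreasing functions is nondecreasing, so statement 1 follows from (3) and Proposition 4.1. For statement 2, take $\lambda=1$ in (3), note that $N_1(\Phi-h(X))=e^{h(X)}$, and apply Proposition 4.2 and Lemma 4.1. ∎

## 5 Proof of the main theorem: Part C

We show that a body with enough symmetry is, on the exponential scale, a finite union of sets covered by Lemma 2.1.

In the *simplex case*, we shift the index and realize $K=K_{n-1}$ as a permutation-invariant body in the hyperplane $\mathbf 1^\perp\subset\mathbb R^n$. We put $d:=n-1$ and let $\Sigma_i(x)$ be the sum of the $i$ largest coordinates of $x$. In the *cube case*, $K=K_n\subset\mathbb R^n$ is invariant under signed permutations. We put $d:=n$ and let $\Sigma_i(x)$ be the sum of the $i$ largest absolute values of coordinates.

In both cases we use a standard fact about majorization [9]. If $x\in K$, if $y$ lies in the span of $K$, and if $\Sigma_i(y)\le\Sigma_i(x)$ for all $i$, then $y\in K$.

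Dilate $K$ so that $\max_{x\in K}\|x\|_1=2n$, and let $z\in K$ attain this maximum. By concavity in $i$, we have $\Sigma_i(z)\ge\min\{i,n-i\}$ in the simplex case and $\Sigma_i(z)\ge i$ in the cube case. So $K$ contains $C:=[-1,1]^n\cap\operatorname{span}K$.

**Lemma 5.1** (Proof in Appendix B). *Every subsequence has a further subsequence along which the following hold, for some continuous, strictly concave function $f$ on $[0,1]$.*

1. *$\frac1n\log V_j(K)\to f(\theta)$ whenever $j/n\to\theta\in(0,1]$ with $j\le d$.*
2. *$\frac1n\log\mathcal W(e^tK/c)\to\Lambda(t):=\max_{\theta\in[0,1]}[f(\theta)+t\theta]$ for all $t$.*

We work along such a subsequence, chosen to realize the upper limit $\mathcal R$. Then $\log\mathcal R=f(\theta_1)/\theta_1-f(\theta_2)/\theta_2$.

Fix $\eta\in(0,1/4)$, and put $\delta:=\eta^2/3$ and $l:=\lceil\eta n\rceil$. We use the following finite family of test functions $\chi(s)$, where $r$ ranges over the multiples of $\delta$ with $|r|\le2/\eta+1$:

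- in the simplex case, $s$, $-s$ and $|s-r|$;
- in the cube case, $(|s|-r)_+$ with $r\ge0$.

The *type* $\nu=(\nu_\chi)$ of a point $x\in K$ is defined by letting $\nu_\chi$ be the smallest multiple of $\delta$ strictly greater than $\frac1n\sum_i\chi(x_i)$. Put
$$T_n^\nu:=\Big\{y\in\mathbb R^n:\sum_i\big(\chi(y_i)-\nu_\chi\big)\le0\text{ for all }\chi\Big\}.$$
All types lie in a finite set independent of $n$. Passing to a further subsequence, we may assume that the same types occur for every $n$.

Each family $(T_n^\nu)_n$ satisfies the hypotheses of Lemma 2.1 with $x_0=0$, using Jensen's inequality in the simplex case. Let $\Lambda_\nu$ be its limit function.

**Lemma 5.2.** *There are numbers $\varepsilon_\eta$, tending to $0$ with $\eta$, such that*
$$\Lambda(t)\le\max_\nu\Lambda_\nu(t)\le\Lambda(t)+\varepsilon_\eta(1+e^t)\qquad\text{for all }t.$$

*Proof.* The first inequality holds because $K\subset\bigcup_\nu T_n^\nu$. For the second, let $x\in K$ have type $\nu$, and let $y\in T_n^\nu$.

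Consider the simplex case. We have $|\sum_jy_j|\le\delta n$. At each grid point $r$, it follows that
$$\sum_j(y_j-r)_+\le\sum_j(x_j-r)_++\delta n.$$
Recall that $\Sigma_i(x)=\min_r[ir+\sum_j(x_j-r)_+]$. The bracket is $n$-Lipschitz in $r$. For $l\le i\le n-l$, the minimum is attained at the $i$-th largest coordinate of $x$, whose absolute value is at most $2/\eta$. So $\Sigma_i(y)\le\Sigma_i(x)+2\delta n$ in this range.

Let $y^0$ be the projection of $y$ onto $\mathbf 1^\perp$, and arrange both $x$ and $z$ in decreasing order. For $l\le i\le n-l$,
$$\Sigma_i(y^0)\le\Sigma_i(x)+3\delta n\le\Sigma_i(x+\eta z).$$
Obtain $y'$ from $y^0$ by replacing the $l$ largest coordinates by their average, and likewise the $l$ smallest. Then $\Sigma_i(y')=\Sigma_i(y^0)$ in the middle range, and $\Sigma_i(y')$ is linear in $i$ on each of the two outer ranges. By concavity, $\Sigma_i(y')\le\Sigma_i(x+\eta z)$ for all $i$. Hence $y'\in(1+\eta)K$.

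In the cube case, apply the same argument to absolute values, with $r\ge0$, $y^0=y$ and $l\le i\le n$. Average only the $l$ largest absolute values, and keep the signs.

In both cases, $y^0-y'$ has at most $2l$ nonzero coordinates and $\ell_1$-norm at most $6n$. Round it towards zero to an integer vector. For large $n$, this shows that $T_n^\nu$ is covered by at most $\binom n{2l}4^l\binom{6n+2l}{2l}$ translates of
$$(1+\eta)K+2\sqrt{\eta n}\,B,$$
where $B$ is the Euclidean unit ball. The growth exponent of this count tends to $0$ with $\eta$.

Finally, a compact convex set $L\subset\mathbb R^n$ satisfies
$$\mathcal W((1+\eta)L)\le(1+\eta)^n\mathcal W(L),\qquad\mathcal W(L+rB)\le e^{r\sqrt n}\,\mathcal W(L).$$
The first bound is immediate from homogeneity. For the second, integrate
$$\operatorname{dist}(y,L+rB)^2\ge\frac{\operatorname{dist}(y,L)^2}{1+s}-\frac{r^2}s$$
to get $\mathcal W(L+rB)\le e^{r^2/(2s)}(1+s)^{n/2}\mathcal W(L)$, and take $s=r/\sqrt n$. Applying these bounds to the covering, dilated by $e^t/c$, completes the proof. ∎

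*Proof of part C.* Put $f_\nu(\theta):=\inf_t[\Lambda_\nu(t)-\theta t]$. Choose $t_1$ so that $\theta_1$ maximizes $f(\theta)+t_1\theta$. The maximizer is unique by strict concavity.

For each $\eta$, choose a type $\nu$ with $\Lambda_\nu(t_1)\ge\Lambda(t_1)$. Let $\theta_\eta\in[0,1]$ be a subgradient of the convex function $\Lambda_\nu$ at $t_1$. Then
$$f_\nu(\theta_\eta)+t_1\theta_\eta=\Lambda_\nu(t_1)\ge f(\theta_1)+t_1\theta_1.\tag{10}$$

Let $\eta\to0$. If $\theta'_\eta\to\theta'$ in $[0,1]$, then Lemma 5.2 gives
$$\limsup f_\nu(\theta'_\eta)\le\inf_t[\Lambda(t)-\theta't]=f(\theta').$$
Together with (10), this shows that every limit point of $\theta_\eta$ maximizes $f(\theta)+t_1\theta$. Therefore
$$\theta_\eta\to\theta_1,\qquad\liminf f_\nu(\theta_\eta)\ge f(\theta_1),\qquad\limsup f_\nu(\theta_2)\le f(\theta_2).$$

By (2), $e^{f_\nu(\theta)/\theta}$ is the infimum of $N_\theta(\Psi)$ over a family of potentials that does not depend on $\theta$. Proposition 3.1 therefore gives, for small $\eta$,
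$$\frac{f_\nu(\theta_\eta)}{\theta_\eta}-\frac{f_\nu(\theta_2)}{\theta_2}\le\log\frac{\rho_{\mathsf{Exp}}(\theta_\eta)}{\rho_{\mathsf{Exp}}(\theta_2)}.$$
Letting $\eta\to0$ proves the bound in statement 1.

In the cube case the potentials are even. We use Proposition 4.2 if $\theta_2=1$, and Proposition 4.1 otherwise. If $\theta_\eta<\theta_c=\theta_1$, we apply both halves of Proposition 4.1, which costs a factor tending to $1$. This proves the bound in statement 2.

It remains to check sharpness. Cubes and crosspolytopes are the typical sets of $\mathsf{Uni}$ and $\mathsf{Lap}$, up to a dilation. The typical set of $\mathsf{Exp}$ is a dilate of $T:=\operatorname{conv}\{0,ne_1,\dots,ne_n\}$. The regular simplex $\Delta:=\operatorname{conv}\{ne_1,\dots,ne_n\}$ satisfies
$$\Delta\subset T\subset\Delta+[-\mathbf 1,0],$$
and the last set is an orthogonal prism of height $\sqrt n$. So $\Delta$ and $T$ have the same function $\Lambda$. In each of the three cases, Lemma 5.1 identifies $f$ with the Legendre transform of $\Lambda$. Thus $e^{f(\theta)/\theta}$ is a constant multiple of the corresponding $\rho_Y(\theta)$. ∎

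## 6 Conclusion

We have found the exact upper bound for every intrinsic entropy of a real log-concave variable of given entropy, with and without symmetry, together with the equality cases.

Two questions remain open. First, in the symmetric case we have not determined the largest value of $\rho_X(\theta_1)/\rho_X(\theta_2)$ when $\theta_1<\theta_c<\theta_2<1$. We expect that it is still attained by a Laplace or uniform variable. Second, our results for convex bodies use their symmetry to reduce to one variable. It is natural to ask whether the bound in statement 1 of part C, with $\theta_2=1$, holds for arbitrary convex bodies in a suitable position. That would make Theorem 1.2 asymptotically sharp at all proportional orders.

## Appendix A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Put $a:=e^t/c$. Since $\sum_i\Psi(x_i)\le0$ on $T_n$,
$$\tfrac12\operatorname{dist}(y,aT_n)^2\ge\sum_i\min_x\big[\Psi(x)+\tfrac12(y_i-ax)^2\big].$$
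Hence $\mathcal W(aT_n)\le Z(a,\Psi)^n$.

For the lower bound, consider the laws of pairs $(\xi,Y)$ such that $\xi$, $Y$ and all $\phi_l(\xi)$ are bounded, and $Y$ has a bounded density. These laws form a convex set, on which
$$\Gamma:=h(Y)-\tfrac12\mathbb E(Y-a\xi)^2+\log c$$
is finite and concave.

Suppose that $\mathbb E\phi_l(\xi)<0$ for all $l$, and take $n$ independent copies of the pair. With probability tending to $1$, we have $\xi^n\in T_n$, and so
$$\operatorname{dist}(Y^n,aT_n)^2\le n\big(\mathbb E(Y-a\xi)^2+\epsilon\big).$$
By the asymptotic equipartition property, the set of $y$ satisfying this bound has volume at least $e^{n(h(Y)-\epsilon)}$ for large $n$. Therefore $\liminf\frac1n\log\mathcal W(aT_n)\ge\Gamma$. Mixing with a pair that has $\xi=x_0$ extends this to the constraints $\mathbb E\phi_l(\xi)\le0$.

Let $\Gamma^*$ be the supremum of $\Gamma$ under these constraints. It is finite by the upper bound. The point $x_0$ gives Slater's condition, so there are multipliers $\lambda_l\ge0$ with
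$$\Gamma-\sum_l\lambda_l\mathbb E\phi_l(\xi)\le\Gamma^*$$
for all pairs. Put $\Psi:=\sum_l(\lambda_l+\epsilon)\phi_l$. As $\sum_l\phi_l$ is bounded below, $\Gamma-\mathbb E\Psi(\xi)\le\Gamma^*+O(\epsilon)$ for all pairs.

Let $V(y):=\min_x[\Psi(x)+(y-ax)^2/2]$. Take $Y$ with density proportional to $e^{-V}$ on $[-L,L]$, and let $\xi$ be the minimizer for $V(Y)$. This pair is admissible, because $\xi$ and $\Psi(\xi)$ are bounded and each $\phi_l$ is bounded below on bounded sets. It gives
$$\log\Big(c\int_{-L}^Le^{-V}\Big)\le\Gamma^*+O(\epsilon).$$
Letting $L\to\infty$ yields $\log Z(a,\Psi)\le\Gamma^*+O(\epsilon)$. Since $Z(a,\Psi)\ge ca\int e^{-\Psi}$, the function $\Psi$ is a potential. Letting $\epsilon\to0$ proves the formula for $\Lambda$.

The family of potentials $\Psi$ is invariant under multiplication by $\theta$, so (2) follows by exchanging the two infima. ∎

### A.2 Proof of Lemma 2.2

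Since $Z(a,\theta\Phi)=Z(1,\theta\Phi(\cdot/a))$, we may assume that $a=\theta=1$. For $y\ge0$, let $x(y)$ attain $V(y):=\min_x[\Phi(x)+(y-x)^2/2]$, and put $q:=y-x$. Both $x$ and $q$ are nondecreasing, $1$-Lipschitz, and zero at $y=0$. Also $q\in\partial\Phi(x)$ and $V'=q$.

It follows that $\Phi(x(y))=V-q^2/2$ is locally Lipschitz, with derivative $qx'$. Using $q'=1-x'$, we obtain, almost everywhere,
$$\frac d{dy}\big[e^{-\Phi(x)}\psi_0(q)\big]=-e^{-\Phi(x)}\big[\varphi(q)-\psi_1(q)x'\big].$$
The bracket on the left equals $1/2$ at $y=0$. It is at most $e^{-V}$, so it tends to $0$ at infinity. Since $e^{-\Phi(x)}\varphi(q)=ce^{-V}$, integration gives
$$c\int_0^\infty e^{-V}dy=\frac12+\int_{\{x>0,\ \Phi<\infty\}}e^{-\Phi}\psi_1(\Phi')\,dx.$$
Adding the same identity for $y\le0$ proves the first formula in (4). For the second, the set $\{\Phi=0\}$ contributes $c\ell$. On the rest, substitute $x=\pm b_\pm(s)$, so that $|\Phi'|=1/\beta_\pm$. ∎

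## Appendix B Proof of Lemma 5.1

Let $f_n$ be the piecewise linear function on $[0,1]$ with $f_n(j/d)=\frac1n\log V_j(K)$. The sequence $j!\,V_j(K)$ is log-concave [10], so $f_n$ is concave.

Write $|\cdot|$ for $d$-dimensional volume. The central section is the largest section of the cube parallel to $\mathbf 1^\perp$, so $|C|\ge2^n/(2\sqrt n)\ge1$ in both cases. Hence $f_n\ge0$. The inclusion $K\subset\{x:\sum_i(|x_i|-2)\le0\}$ and Lemma 2.1 bound $f_n$ above uniformly.

Pass to a subsequence along which $f_n$ converges locally uniformly on $(0,1)$ and $f_n(1)$ converges to some number $v$. Let $f$ be the continuous extension of the limit to $[0,1]$. By Stirling's formula, $f(\theta)+\theta\log\theta$ is concave, so $f$ is strictly concave.

Concavity of $f_n$ gives $\limsup f_n(\theta_n)\le f(\theta)$ whenever $\theta_n\to\theta\in[0,1]$. This proves statement 2 and shows that $v\le f(1)$. It also gives $\liminf f_n(\theta_n)\ge v$ whenever $\theta_n\to1$. So statement 1 follows once we show that $f(1)\le v$.

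Let $B$ be the unit ball in the span of $K$, and let $s,r>0$. The convolution of the indicator functions of $K+sC$ and $sC+rB$ is at least $|sC|$ on $K+rB$, because $C=-C$. Integrating gives Ruzsa's triangle inequality:
$$|sC|\,|K+rB|\le|K+sC|\,|sC+rB|\le(1+s)^d\,|K|\,|sC+rB|.$$
Now $\mathcal W(aK)=c^d\int_0^\infty|aK+rB|\,re^{-r^2/2}\,dr$, and $\mathcal W(asC)\le(1+2cas)^n$. Therefore
$$\mathcal W(aK)\le\frac{(1+s)^d\,|K|\,(1+2cas)^n}{s^d\,|C|}.$$
With $a=e^t/c$, this yields
$$f(1)\le\Lambda(t)-t\le v+\log(1+s)+\log\Big(1+\frac1{2se^t}\Big).$$
Let $t\to\infty$ and then $s\to0$. ∎
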